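# Sharp Computational Limits for Network-aware Recommender Systems with a Strong Polarization Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network-aware recommender trades clicks against polarization by minimizing a non-convex steady-state cost. The feedback design of Chandrasekaran, De Pasquale, Belgioioso and Dörfler guarantees approximate stationarity. We determine how close to the *global* optimum an efficient design can get, for Friedkin–Johnsen users who share one clicking behaviour, assuming P ≠ NP. For the quadratic penalty and every Lipschitz clicking behaviour, the best worst-case gap per user attainable in polynomial time tends to
$$\max_{|x|\le1}\ \frac{\rho(x)}{(1+2|x|)^2}$$
as the penalty weight $\gamma$ grows. Here $\rho(x)$ measures how far the click probability at opinion $x$ is from being concave in the recommended position. The algorithm uses the full model, and the lower bound holds even with it. The result extends to penalties with a dead zone $[-\epsilon,\epsilon]$ when clicks decrease with the distance between position and opinion. For extremity confirmation bias, the best gap is $(1-o(1))(\epsilon/2+1/(16\gamma))$ as $\gamma\to\infty$, and we determine it up to a constant factor for every $\gamma>0$. When $\epsilon=0$, the original iteration attains this asymptotic value, given exact gradients and a neutral start.

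## I. Introduction

Recommendations change opinions, opinions spread through a social network, and the new opinions determine the next clicks. Chandrasekaran et al. [1] control this loop by online feedback optimization (OFO). Their cost is the negative click-through rate (CTR) plus $\gamma$ times a polarization penalty, and their main theorem bounds a fixed-point residual.

Since the cost is non-convex, a small residual does not certify a good recommendation. We ask i) which global guarantee can replace stationarity, and ii) which part of the loss remains even with perfect estimates of opinions, sensitivities and gradients. We answer both questions for the Friedkin–Johnsen (FJ) model and the cost of [1], with exact constants for large $\gamma$.

### Related Work

**Recommender systems.** The closed loop with a single user was studied in [2]. The networked design in [3] uses a convex engagement cost. Mariano and Frasca [4], [5] combine bilinear engagement with a quadratic polarization penalty. They obtain optimal controllers when the weights make the cost positive definite, and exhibit pathologies otherwise. Hardness is known for reducing polarization by selecting a subset of users [6], [7]. The problem in [1] has continuous inputs and no budget, and we know of no earlier global guarantee or hardness result for it.

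**Non-convex optimization.** Aubin and Ekeland [8] and Udell and Boyd [9] bound the error of a convex relaxation by one non-convexity term per coupling constraint. Here there is one constraint per user, so this counting gives no saving. Our saving comes from a maximum principle for FJ networks, combined with rounding in the style of Beck and Fiala [10].

Encoding two-prover games as quadratic programs goes back to [11], [12], and the use of random sums to test for a concentrated labeling appears in [13]. Theorem 3 adapts the evolution variational inequality for semiconvex gradient flows [14], convexification by quadratic terms [15], and the minimum-cut formulation of [16].

### Contributions

(i) We give a polynomial-time algorithm and a matching NP-hardness result for large $\gamma$. They cover every Lipschitz clicking behaviour without a dead zone, and every distance-based one with a dead zone (Theorems 1 and 2).

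(ii) For extremity confirmation bias, we prove global bounds for the iteration of [1] and for a convexified variant, allowing inexact gradients (Theorem 3).

(iii) For the same behaviour, we prove hardness for every $\gamma>0$. It is tight up to a constant factor, and asymptotically tight as $\gamma\to\infty$ (Theorem 4).

**Table I.** Optimality gap per user. The constant $\theta$ is defined in (4), and $\sigma=\epsilon/2+1/(16\gamma)$.

| Clicking behaviour | Attainable in polynomial time | NP-hard |
|---|---|---|
| Any Lipschitz, $\epsilon=0$ | $\theta+O(\gamma^{-1/4})$ | any $\theta'<\theta$, for large $\gamma$ |
| Distance-based, $0\le\epsilon<1$ | $\theta+O(\gamma^{-1/4})$ | any $\theta'<\theta$, for large $\gamma$ |
| Extremity bias, $0\le\epsilon<1$ | $\min\{\sigma,\gamma(1-\epsilon)^2\}$ | a constant fraction of this; $(1-o(1))\sigma$ as $\gamma\to\infty$ |

### Outline

Section II states the problem. Section III presents the algorithm and the matching lower bound. Section IV treats the two clicking behaviours simulated in [1], and Section V concludes. Proofs are in the Appendix.

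### Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi$ is the projection onto $[-1,1]^n$. Lists may contain repetitions, and avg denotes the mean over a list.

A *Label Cover* instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(v,v')$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $v$ to that of $v'$.

**Lemma 1 (Label Cover [17], [18]).** There is an absolute constant $c_0$ with the following property. For each $\eta\in(0,1/2]$ there is an $R$ with $2\le R\le\eta^{-c_0}$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\eta$ of the edges.

## II. Problem Setup

### A. Social Network Modelling

As in [1, Example 1], opinions $x$, recommended positions $p$ and external influences $d$ lie in $[-1,1]^n$, and
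$$x^{k+1}=Wx^k+\Gamma_pp^k+\Gamma_dd,\qquad W=(I-\Gamma_p-\Gamma_d)A. \tag{1}$$
Here $A$ is row-stochastic, and $\Gamma_p,\Gamma_d$ are positive diagonal matrices with $\Gamma_p+\Gamma_d\preceq I$. The steady state is $h(p)=Hp+b\in[-1,1]^n$, with sensitivity $H=(I-W)^{-1}\Gamma_p\ge0$. User $i$ clicks with probability $g(p_i,x_i)$.

**Assumption 1 (Clicking behaviour).** The function $g:[-1,1]^2\to[0,1]$ is common to all users and is $M$-Lipschitz in each argument.

### B. Problem Formulation

For $\epsilon\in[0,1)$, let $y(x)=\operatorname{sgn}(x)(|x|-\epsilon)_+$ be the excess of an opinion over the dead zone, and let $s(x)=y(x)^2$. The cost of [1], with a symmetric dead zone, is
$$J(p)=\gamma P(p)-\sum_i g(p_i,h_i(p)),\qquad P(p)=\sum_i s(h_i(p)). \tag{2}$$
Let $p^*$ minimize $J$ over $[-1,1]^n$, and set
$$\operatorname{gap}(p)=\frac{J(p)-J(p^*)}{n}.$$
A gap of $0.1$ is worth ten percentage points of mean CTR. At its trigger times, the controller of [1] performs
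$$p^{k+1}=\Pi\big[p^k-\eta(\nabla J(p^k)+\zeta^k)\big],\qquad p^0=0, \tag{3}$$
where $\zeta^k$ collects the estimation errors and the dither.

**Problem 1.** Fix $g$ and rational $\epsilon,\gamma$. What is the smallest gap that a polynomial-time algorithm can guarantee on every network, given rational data $(A,\Gamma_p,\Gamma_d,d)$?

We call a gap *NP-hard* if such a guarantee implies P = NP.

**Remark 1.** The lower bounds also apply to recommenders that learn online. If $g$ is computable in polynomial time, then polynomially many rounds of opinions and clicks can be simulated. A randomized design with polynomial total work whose expected gap meets one of the NP-hard levels below would therefore give NP = RP.

## III. Recommender System Design

Let $\bar g(\cdot,x)$ be the least concave majorant of $g(\cdot,x)$ on $[-1,1]$. It is $M$-Lipschitz and equals $g(\cdot,x)$ at $\pm1$. With $\kappa=(1-\epsilon)/2$, define
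$$\rho(x)=\max_p\,[\bar g(p,x)-g(p,x)],\qquad w(x)=1+\frac{(1+|x|)\,|y(x)|}{\kappa^2},$$
$$\theta=\max_{\epsilon\le|x|\le1}\frac{\rho(x)}{w(x)}. \tag{4}$$
For $\epsilon=0$, we have $w(x)=(1+2|x|)^2$. The upper bound needs one condition inside the dead zone.

**Assumption 2 (Dead zone).** There is a concave Lipschitz function $\hat g$ on $[-1,1]^2$ such that $0\le\hat g(p,x)-g(p,x)\le\theta$ whenever $|x|\le\epsilon$.

**Lemma 2 (Sufficient conditions).** Under Assumption 1, Assumption 2 holds if $\epsilon=0$. It also holds for every $\epsilon$ if $g$ is *distance-based*, meaning that $g(p,x)=G(|x-p|)$ with $G$ non-increasing.

*Proof:* See Appendix A.

The design has three levels. Let $\gamma\ge1$ and $\delta=1/\lfloor\gamma^{1/4}\rfloor$.

### A. Level I: Least Polarized State

Compute a minimizer $p^\circ$ of the convex function $P$, and let
$$x^\circ=h(p^\circ),\qquad \mathcal E=\{i:|y(x_i^\circ)|>\delta\}.$$
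For large $\gamma$, every good recommendation leaves most users in $\mathcal E$ close to their opinions in $x^\circ$.

### B. Level II: Convex Relaxation

Compute a minimizer $\bar p$ over $[-1,1]^n$ of the convex function
$$\Psi(p)=\gamma P(p)-\sum_{i\in\mathcal E}\bar g(p_i,x_i^\circ)-\sum_{i\notin\mathcal E}\hat g(p_i,h_i(p)). \tag{5}$$

### C. Level III: Rounding

The users of $\mathcal E$ whose clicks are overestimated form the set
$$F(p)=\{i\in\mathcal E:\bar g(p_i,x_i^\circ)>g(p_i,x_i^\circ)\}.$$
For $i\in F(\bar p)$, let $I_i$ be the closure of the maximal interval around $\bar p_i$ on which this strict inequality holds. The majorant is affine on $I_i$ and exact at its endpoints. We move positions to these endpoints along directions that barely change the opinions.

> **Algorithm 1**
> 1. Compute $p^\circ$, $\mathcal E$ and $\bar p$. Set $p=\bar p$.
> 2. While some $v\ne0$ supported on $F(p)$ satisfies $\gamma\|Hv\|^2\le\delta\|v\|^2$:
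>    - take the maximal segment of $p+\mathbb Rv$ on which coordinate $i$ stays in $I_i$ for all $i\in F(p)$;
>    - move $p$ to the endpoint with the smaller value of $U(p)=\gamma\|H(p-\bar p)\|^2-\delta\|p-\bar p\|^2$.
> 3. Return $\tilde p=p$.

### D. Optimality Guarantees

The following property of FJ networks limits the number of users left unrounded.

**Lemma 3 (Balance inequality).** Let $x=h(p)$ with $p\in[-1,1]^n$, let $y_i=y(x_i)$, and let $F\subseteq[n]$. There is a vector $v$ supported on $F$ with $\|Hv\|_\infty\le2$ and
$$\langle Hv,y\rangle\ \ge\ \sum_{i\in F}(1+|x_i|)|y_i|-\sum_{j\notin F}(1-|x_j|)|y_j|. \tag{6}$$

*Proof:* See Appendix B.

To interpret (6), let $p$ minimize $P$, and let $F$ contain the users with $|p_i|<1$. Then the left side vanishes. Since $(1-|x_j|)|y_j|\le\kappa^2$, we obtain
$$\sum_{i\in F}w(x_i)\le n.$$
Thus a polarized user who receives a non-extreme recommendation must be balanced by $w(x_i)-1$ other users. This is the origin of the denominator in (4).

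**Theorem 1 (Global guarantee).** Let Assumptions 1 and 2 hold and let $\gamma\ge1$. Algorithm 1, run on piecewise-linear approximations of the click functions, takes polynomial time. On every network it returns $\tilde p$ with
$$\operatorname{gap}(\tilde p)\le\theta+C\gamma^{-1/4},$$
where $C$ depends only on $g$, $\hat g$ and $\epsilon$.

*Proof:* See Appendix C.

**Theorem 2 (Matching lower bound).** Let Assumption 1 hold, $\epsilon\in[0,1)$ and $0\le\theta'<\theta$. For all sufficiently large $\gamma$, the gap $\theta'$ is NP-hard, even on networks whose influence graph is acyclic with three layers.

*Proof:* See Appendix E.

**Corollary 1 (Exact limit).** Let Assumption 1 hold, and suppose that $\epsilon=0$ or that $g$ is distance-based. If P ≠ NP, the infimum of the gaps attainable in Problem 1 tends to $\theta$ as $\gamma\to\infty$.

## IV. Case Studies

### A. Confirmation Bias Towards Any Position

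The behaviour $g(p,x)=\frac12+\frac12e^{-4(x-p)^2}$ of [1] is distance-based. Numerical evaluation of (4) gives $\theta\approx0.102$ for $\epsilon=0$. For the dead zone $\epsilon=1/2$ used in [1], it gives $\theta\approx0.205$. The plain concave-majorant bound is $\max_x\rho(x)\approx0.266$, and iteration (3) can do worse than all three.

**Example 1 (A poor stationary point).** Take one user with $d=1$, $\Gamma_p=0.04/(\gamma(1-\epsilon))$ and $\Gamma_d=1-\Gamma_p$. As $\gamma\to\infty$, the cost converges in $C^1$, up to an additive constant, to
$$0.08\,p-\tfrac12e^{-4(1-p)^2}.$$
On $[-1,0]$ its derivative is at least $0.08-4e^{-4}>0$. For large $\gamma$, iteration (3) with exact gradients therefore converges to $p=-1$. Comparison with $p=1$ shows that the gap exceeds $0.33$. △

### B. Extremity Confirmation Bias

Now let $g(p,x)=\frac12+\frac12px$, as in [1, Example 2]. Here $\theta=0$, and a finer analysis is possible. Put
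$$\sigma=\frac\epsilon2+\frac1{16\gamma},\qquad r=\epsilon+\frac1{4\gamma},\qquad L=\|H\|+2\gamma\|H\|^2.$$
Define the convex cost $J_{\rm c}(p)=\sum_i\psi(p_i,h_i(p))$, where
$$\psi(p,x)=\frac{(x-rp)^2}{4r}+\Big(\gamma-\frac1{4r}\Big)(|x|-r)_+^2 .$$
Its gradient uses the same opinion and sensitivity estimates as that of $J$.

**Theorem 3 (Global bounds for feedback optimization).** Let $g=\frac12+\frac12px$, $\gamma>0$ and $\epsilon\in[0,1)$. Suppose that $\mathbb E\|\zeta^k\|\le\nu\sqrt n$ for all $k$. On every network:

(i) Iteration (3) with $0<\eta\le1/L$ satisfies
$$\min_{1\le k\le K}\mathbb E\operatorname{gap}(p^k)\le\epsilon+\frac1{16\gamma}+2\nu+\frac1{2\eta K}.$$

(ii) With $J_{\rm c}$ in place of $J$ in (3) and $0<\eta\le1/(L+r/2)$,
$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{gap}(p^k)\le\sigma+2\nu+\frac1{2\eta K}.$$
Every minimizer of $J_{\rm c}$ has gap at most $\sigma$.

(iii) One minimum-cut computation gives gap at most $\gamma(1-\epsilon)^2$.

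*Proof:* See Appendix F.

**Theorem 4 (Hardness for every weight).** Let $g=\frac12+\frac12px$, $\gamma>0$, $\epsilon\in[0,1)$ and $\Lambda=\gamma(1-\epsilon)^2/\sigma$. There are absolute constants $c,C>0$ such that the following gap is NP-hard:
$$\max\Big\{c\min\{\sigma,\gamma(1-\epsilon)^2\},\ (1-C\Lambda^{-c})\,\sigma\Big\}.$$

*Proof:* See Appendix G.

Since $\|H\|\le\sqrt n$, polynomially many iterations suffice in Theorem 3. For fixed $\epsilon$, we have $\Lambda\to\infty$ as $\gamma\to\infty$. Hence, with exact gradients and unless P = NP, the convexified iteration is asymptotically optimal among polynomial-time algorithms. For $\epsilon=0$, so is the unmodified iteration of [1].

For $\epsilon=1/2$, the unavoidable gap tends to $1/4$, although $\theta=0$. Thus Assumption 2 cannot be removed from Theorem 1 unless P = NP.

## V. Conclusion

For FJ networks with a strong polarization penalty, stationarity can be replaced by a global guarantee whose constant is optimal unless P = NP. This holds for every Lipschitz clicking behaviour without a dead zone, and for each of the two behaviours in [1] with one. The remaining loss is computational, so better estimation cannot remove it.

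We have not determined exact constants at finite $\gamma$, for mixed populations, or for arbitrary behaviours with a dead zone.

## Appendix

### A. Proof of Lemma 2

For $\epsilon=0$, take $\hat g(p,x)=\bar g(p,0)$ and note that $\rho(0)\le\theta$.

In the distance-based case, let $\bar G$ be the least concave majorant of $G$ on $[0,1+\epsilon]$, extended with its final slope to $[0,2]$. It is concave, Lipschitz and non-increasing, so $\hat g(p,x)=\bar G(|x-p|)$ is concave. The function $t\mapsto\bar g(\epsilon-t,\epsilon)$ is also a concave majorant of $G$ on $[0,1+\epsilon]$. Hence $0\le\bar G-G\le\rho(\epsilon)\le\theta$ on that interval. ∎

### B. Proof of Lemma 3

Define $u$ by
$$u_i=x_i+\operatorname{sgn}(x_i)\quad(i\in F),\qquad u_j=(Wu)_j\quad(j\notin F).$$
This system has a unique solution because every row sum $r_j$ of $W$ is below one. The vector $v=\Gamma_p^{-1}(I-W)u$ is supported on $F$, and $Hv=u$.

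On $F$ we have $|u_i-x_i|\le1$. For $j\notin F$, the steady-state equation gives
$$|u_j-x_j|\le r_j\|u-x\|_\infty+(1-r_j).$$
Considering an index that attains the maximum, we get $\|u-x\|_\infty\le1$. Thus $\|u\|_\infty\le2$ and $u_jy_j\ge(|x_j|-1)|y_j|$ for every $j$. On $F$, $u_iy_i=(1+|x_i|)|y_i|$. Summing proves (6). ∎

### C. Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $g,\hat g,\epsilon$. Note that $\gamma^{-1}\le\delta^4$ and $\delta\le2\gamma^{-1/4}$. We use
$$(y(x')-y(x))^2\le s(x')-s(x)-2y(x)(x'-x)\le(x'-x)^2. \tag{7}$$
The right inequality holds because the derivative $2y$ of $s$ is 2-Lipschitz. For the left one, let $c,c'$ be the projections of $x,x'$ onto $[-\epsilon,\epsilon]$. The middle expression equals $(y(x')-y(x))^2-2y(x)(c'-c)$, and $y(x)(c'-c)\le0$.

*Step 1: Running time.* Replace $g$ by a bilinear interpolant with rational values on the grid of mesh $\delta$. Replace $\hat g$ by a minimum of finitely many rational affine functions. Both can be chosen with uniform error $O(\delta)$ and with Lipschitz constants bounded independently of $\gamma$; we call the bound $M$. This changes $J/n$, $\theta$ and the inequalities of Assumption 2 by $O(\delta)$, which the estimates below absorb.

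Levels I and II are now convex quadratic programs, which are solvable exactly in polynomial time [19]. In Level III, symmetric Gaussian elimination finds an integer vector $v$ of polynomial length, or shows that none exists. Each move removes a user from $F(p)$, so there are at most $n$ moves. Each move adds polynomially many bits to a common denominator of $p$.

*Step 2: Accuracy of the relaxation.* Call $p$ *admissible* if $\gamma[P(p)-P(p^\circ)]=O(n)$. Comparison with $p^\circ$ shows that $p^*$ and $\bar p$ are admissible.

Write $x=h(p)$, and let $y,y^\circ$ be the excess vectors of $x,x^\circ$. By (7) and the optimality of $p^\circ$,
$$\|y-y^\circ\|^2\le P(p)-P(p^\circ).$$
An admissible $p$ therefore has $\|y-y^\circ\|_1=O(\delta^2n)$.

If $i\in\mathcal E$ and $|y_i-y_i^\circ|\le\delta$, then $x_i-x_i^\circ=y_i-y_i^\circ$. Since also $|x_i-x_i^\circ|\le2$, we have $|x_i-x_i^\circ|\le2|y_i-y_i^\circ|/\delta$ for all $i\in\mathcal E$. For $i\notin\mathcal E$, we have $|y_i|\le\delta+|y_i-y_i^\circ|$. Hence
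$$\sum_{i\in\mathcal E}|x_i-x_i^\circ|+\sum_{i\notin\mathcal E}|y_i|=O(\delta n). \tag{8}$$
Lipschitz continuity and Assumption 2 now give, for admissible $p$,
$$-O(\delta n)\le J(p)-\Psi(p)\le\sum_{i\in F(p)}\rho(x_i^\circ)+\theta(n-|\mathcal E|)+O(\delta n). \tag{9}$$

*Step 3: Cost of rounding.* Let $\bar x=h(\bar p)$, with excess $\bar y$. For $i\in F(\bar p)$, let $m_i\in[-M,M]$ be the slope of $\bar g(\cdot,x_i^\circ)$ on $I_i$. Each such $\bar p_i$ is interior to $I_i$. The optimality conditions for (5) therefore give
$$[H^\top(2\gamma\bar y-\chi)]_i=m_i\qquad(i\in F(\bar p)). \tag{10}$$
Here $\chi\in[-M,M]^n$ vanishes on $\mathcal E$, and its other entries are opinion components of supergradients of $\hat g$.

The function $U$ is concave on every segment used by the algorithm, so $U(\tilde p)\le U(\bar p)=0$. Thus $\Delta x=H(\tilde p-\bar p)$ satisfies $\gamma\|\Delta x\|^2\le4\delta n$. By (7) and (10),
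$$
\begin{aligned}
\Psi(\tilde p)-\Psi(\bar p)&\le2\gamma\langle\bar y,\Delta x\rangle+\gamma\|\Delta x\|^2-\sum_{i\in F(\bar p)}m_i(\tilde p_i-\bar p_i)+M\|\Delta x\|_1\\
&=\langle\chi,\Delta x\rangle+\gamma\|\Delta x\|^2+M\|\Delta x\|_1=O(\delta n).
\end{aligned}\tag{11}
$$
In particular, $\tilde p$ is admissible.

*Step 4: Unrounded users.* Apply Lemma 3 to $\bar x$ and $F=F(\tilde p)\subseteq F(\bar p)$. By the stopping rule, the resulting vector satisfies
$$\|v\|\le\sqrt{\gamma/\delta}\,\|Hv\|\le2\sqrt{\gamma n/\delta}.$$
Equation (10) then yields
$$\langle Hv,\bar y\rangle=\frac{\sum_{i\in F}v_im_i+\langle Hv,\chi\rangle}{2\gamma}\le\frac{Mn}{\sqrt{\gamma\delta}}+\frac{Mn}{\gamma}=O(\delta n).$$
In the last sum of (6), each user of $\mathcal E\setminus F$ contributes at most $\kappa^2$. By (8), the users outside $\mathcal E$ contribute $O(\delta n)$ in total. Dividing by $\kappa^2$ and adding $|F|$ gives
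$$\sum_{i\in F}w(\bar x_i)\le|\mathcal E|+O(\delta n).$$
Since $w$ is Lipschitz, (8) lets us replace $\bar x_i$ by $x_i^\circ$. By (4),
$$\sum_{i\in F}\rho(x_i^\circ)\le\theta|\mathcal E|+O(\delta n).$$
Combining this with (9), (11) and $\Psi(\bar p)\le\Psi(p^*)$, we conclude that
$$J(\tilde p)\le\Psi(p^*)+\theta n+O(\delta n)\le J(p^*)+\theta n+O(\delta n).\qquad∎$$

### D. A Hard Linear System and Its Network Encoding

For $t\in[0,1]^m$ and a non-empty set $S\subseteq[m]$, put
$$\ell_S(t)=\frac{\sum_{j\in S}t_j-1}{|S|}\in[-1,1].$$
For a list $\mathcal C$ of such sets, let $Q(t)=\operatorname{avg}_{S\in\mathcal C}\ell_S(t)^2$.

**Lemma 4 (Binary or nearly constant).** There is an absolute positive integer $c_1$ with the following property. Fix rational $\lambda\in(0,1)$ and $\tau\in(0,1/2]$. Given $\mathcal C$ and a list $\mathcal T$ of indices, it is NP-hard to distinguish:

- **Yes:** some $t\in\{0,1\}^m$ has $Q(t)=0$ and $\operatorname{avg}_{j\in\mathcal T}t_j=\lambda$.
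- **No:** every $t\in[0,1]^m$ has $\operatorname{avg}_{j\in\mathcal T}|t_j-\lambda|\le\tau+\tau^{-c_1}Q(t)$.

*Proof:* Apply Lemma 1 with $\eta=\tau^2$. Let $\mathcal B$ be a constant-length list of subsets of $[R]$ whose uniformly random member contains each label independently with probability $\lambda$.

Introduce a variable $a_{v,j}$ for each vertex $v$ and label $j$. For each edge $e=(v,v')$ and each $B\in\mathcal B$, put a new variable $t_{e,B}$ in $\mathcal T$. For the same pair, put in $\mathcal C$ the supports of the $R+3$ equations
$$\sum_ja_{v,j}=1,\qquad\sum_ka_{v',k}=1,\qquad t_{e,B}+\sum_{j\notin B}a_{v,j}=1,$$
$$\sum_{j:\pi_e(j)=k}a_{v,j}+\sum_{k'\ne k}a_{v',k'}=1\qquad(k\in[R]).$$
Given a labeling that satisfies every edge, let $a_v$ indicate the label of $v$, and let $t_{e,B}$ indicate whether that label lies in $B$. This gives the Yes case.

For the No case, fix any assignment in $[0,1]^m$. Let $Z_{e,B}$ be the sum of the absolute violations of these equations, and let $Z$ be its average. Each equation has at most $2R$ terms, so $Z\le2R(R+3)\sqrt Q$.

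Normalize each $a_v$ to a probability vector $\bar a_v$, chosen arbitrarily if $a_v=0$. Then $\|\bar a_v-a_v\|_1=|\sum_ja_{v,j}-1|$. Writing $\pi_e\bar a_v$ for the image distribution, the equations imply
$$\|\pi_e\bar a_v-\bar a_{v'}\|_\infty\le2Z_{e,B},\qquad|t_{e,B}-\bar a_v(B)|\le Z_{e,B}.$$
Consequently,
$$\|\bar a_v\|^2\le\|\pi_e\bar a_v\|^2\le\langle\pi_e\bar a_v,\bar a_{v'}\rangle+2Z_{e,B}.$$
The inner product is the probability that labels drawn independently from the vectors $\bar a$ satisfy $e$. Its average over the edges is therefore at most $\tau^2$.

For random $B$, the sum $\bar a_v(B)$ has mean $\lambda$ and variance at most $\|\bar a_v\|^2/4$. Hence
$$\operatorname{avg}|t_{e,B}-\lambda|\le\tfrac12\sqrt{\tau^2+2Z}+Z\le\frac\tau2+\frac Z\tau\le\tau+\frac{Z^2}{2\tau^3}.$$
The claim follows from $R\le\tau^{-2c_0}$. ∎

Both reductions use users with updates
$$x_i^+=\alpha p_i+\sum_jW_{ij}x_j+b_i,\qquad\alpha,W_{ij}\ge0,\qquad\alpha+\sum_jW_{ij}+|b_i|\le1.$$
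These fit (1), except that entries of $\Gamma_p$ or $\Gamma_d$ may vanish. To make them positive, multiply the right side by $1-2\iota$ and add $\iota p_i$. In an acyclic network with at most three layers, this changes each steady-state opinion by at most $9\iota$. It changes $J/n$ uniformly by $O((\gamma+M)\iota)$, so a small constant $\iota$ preserves any strict separation. We omit it below.

Two types of user are common to both reductions.

- There is one **source** per variable, with $x_j=p_j=2t_j-1$.
- A **checker pair** for $S\in\mathcal C$ has opinions $z+\kappa\ell_S(t)$ and $-z+\kappa\ell_S(t)$, where $0\le z\le1-\kappa$.

The checker updates are allowed because $\ell_S=\frac1{2|S|}\sum_{j\in S}x_j+\frac12-\frac1{|S|}$.

### E. Proof of Theorem 2

Replacing $g(p,x)$ by $g(-p,-x)$ and $d$ by $-d$ if necessary, assume that (4) is attained at a non-negative opinion. In one dimension, each value of a concave majorant is a convex combination of two values of the function. By continuity, there are rational $x_0\in(\epsilon,1)$ and $\lambda\in(0,1)$, and a decreasing rational affine map $q:[0,1]\to[-1,1]$, such that
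$$\Delta:=(1-\lambda)g(q(0),x_0)+\lambda g(q(1),x_0)-g(q(\lambda),x_0)>\theta'w(x_0).$$
Put $\alpha=\frac12\min\{x_0-\epsilon,1-x_0\}$ and $\beta=\kappa/(1+x_0)$.

*Construction.* Given an instance of Lemma 4, add the following users to the sources.

- There are $\tau N$ checker pairs with $z=1-\kappa=\epsilon+\kappa$, divided equally among the entries of $\mathcal C$.
- There are $N$ **followers**, divided equally among the entries of $\mathcal T$. A follower $i$ of source $j$ has opinion $x_0+\xi_i$, where $\xi_i=\alpha(p_i-q(t_j))$.
- There are $(w(x_0)-1)N$ **opponents**. Each puts weight $\beta$ on the mean opinion of the followers and weight $1-\beta$ on the external influence $-1$. Its opinion is $-\epsilon-\kappa+\beta\bar\xi$, where $\bar\xi$ is the mean of the $\xi_i$.

The follower updates are allowed because $q$ decreases and $x_0+2\alpha\le1$. Choose $N$ of polynomial size so that all multiplicities are integers and $m(1+\gamma)\le\tau N$. The total cost of the sources is then at most $\tau N$ in absolute value, and $n\le(w(x_0)+3\tau)N$.

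Let $g^*(x)=\max_pg(p,x)$, which is $M$-Lipschitz. The positions of checkers and opponents affect no opinion, so their best click probabilities are given by $g^*$. Let $J_0$ be the cost of all non-source users when every $\xi_i$ and $\ell_S$ is zero, using $g^*$ for checkers and opponents and omitting the followers' clicks.

*Yes case.* Use the binary solution $t$ and set $p_i=q(t_j)$ for the followers. This gives
$$J(p^*)\le J_0-Ng(q(\lambda),x_0)-N\Delta+\tau N. \tag{12}$$

*No case.* Fix any $p$. Since $|\xi_i|\le x_0-\epsilon$,
$$s(x_0+\xi_i)=s(x_0)+2(x_0-\epsilon)\xi_i+\xi_i^2.$$
By convexity, each opponent has penalty at least $\kappa^2-2\kappa\beta\bar\xi$. The linear terms cancel in the sum, because
$$(w(x_0)-1)\kappa\beta=x_0-\epsilon.$$
Relative to $\xi=0$ with the same $t$, followers and opponents therefore pay at least $\gamma\sum_i\xi_i^2$ in additional polarization cost. Their clicks increase by at most $C_1\sum_i|\xi_i|$, where $C_1=M(1/\alpha+w(x_0))$. The net gain is at most $NC_1^2/(4\gamma)$.

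Relative to $\ell_S=0$, the cost of a checker pair increases by at least
$$2\gamma\kappa^2\ell_S^2-2M\kappa|\ell_S|\ge\gamma\kappa^2\ell_S^2-M^2/\gamma.$$
Also, $g(q(t_j),x_0)\le g(q(\lambda),x_0)+2M|t_j-\lambda|$. Lemma 4 gives
$$\frac{J(p)-J_0}{N}\ge-g(q(\lambda),x_0)+\big(\tau\gamma\kappa^2-2M\tau^{-c_1}\big)Q(t)-O(\tau+1/\gamma), \tag{13}$$
with a constant independent of $\tau$, $\gamma$ and the instance.

*Separation.* Fix $\tau$ small, and then take $\gamma$ large, so that in particular the coefficient of $Q$ is non-negative. The bounds (12) and (13) differ per user by at least
$$\frac{\Delta-O(\tau+1/\gamma)}{w(x_0)+3\tau}>\theta'.$$
An algorithm with gap $\theta'$ thus decides the instance. It suffices to evaluate $J/n$ at its output to a fixed accuracy, which requires only a finite table of values of $g$. ∎

### F. Proof of Theorem 3

The gradients of $J$ and $J_{\rm c}$ are Lipschitz with constants $L$ and
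$$\frac{(\|H\|+r)^2}{2r}+2\Big(\gamma-\frac1{4r}\Big)\|H\|^2=L+\frac r2,$$
respectively. Let $f$ be the cost used in the iteration. The point $p^{k+1}$ minimizes the $1/\eta$-strongly convex function $\langle\nabla f(p^k)+\zeta^k,\cdot\rangle+\|\cdot-p^k\|^2/(2\eta)$ over the box. Together with smoothness, this gives
$$
\begin{aligned}
f(p^{k+1})\le{}&f(p^k)+\langle\nabla f(p^k),p^*-p^k\rangle+2\sqrt n\,\|\zeta^k\|\\
&+\frac{\|p^k-p^*\|^2-\|p^{k+1}-p^*\|^2}{2\eta}.
\end{aligned}\tag{14}
$$
Put $D_k=\mathbb E\|p^k-p^*\|^2/n$. Since $p^0=0$, we have $D_0\le1$.

(i) Let $\Delta p,\Delta x,\Delta y$ be the changes in position, opinion and excess from $p^k$ to $p^*$. By (7) and $|\Delta x_i-\Delta y_i|\le2\epsilon$,
$$
\begin{aligned}
J(p^k)+\langle\nabla J(p^k),\Delta p\rangle-J(p^*)&\le\sum_i\Big(\tfrac12\Delta p_i\Delta x_i-\gamma\Delta y_i^2\Big)\\
&\le\sum_i\Big(\epsilon|\Delta p_i|+\frac{\Delta p_i^2}{16\gamma}\Big).
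\end{aligned}
$$
The function $\omega(D)=\epsilon\sqrt D+D/(16\gamma)$ is concave and increasing. Jensen's inequality and (14) give
$$\mathbb E\operatorname{gap}(p^{k+1})\le\omega(D_k)+2\nu+\frac{D_k-D_{k+1}}{2\eta}.$$
Suppose that $a=\min_{1\le k\le K}\mathbb E\operatorname{gap}(p^k)-\omega(1)-2\nu$ is positive. For $k<K$, the bound $D_k\le1$ then implies $D_{k+1}\le D_k-2\eta a$. By induction, $0\le D_K\le1-2\eta Ka$, which proves (i).

(ii) Expanding $\psi$ gives
$$\psi(p,x)-\big(\gamma s(x)-\tfrac12px\big)=\frac r4p^2+u(x),$$
where
$$u(x)=\frac{x^2}{4r}+\Big(\gamma-\frac1{4r}\Big)(|x|-r)_+^2-\gamma s(x).$$
The function $u$ is even and $u(0)=0$. Its derivative is $x/(2r)$ on $[0,\epsilon]$, falls affinely to zero on $[\epsilon,r]$, and vanishes afterwards. Hence $0\le u\le u(r)=\epsilon/4$.

Since $r/4+\epsilon/4=\sigma$, it follows that
$$\operatorname{gap}(p)\le\frac{J_{\rm c}(p)-J_{\rm c}(p^*)}{n}+\sigma.$$
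This proves the claim about minimizers. For the iteration, use convexity of $J_{\rm c}$ in (14) and sum over $k$.

(iii) Up to a constant, the click cost is $-\frac12p^\top(Hp+b)$. It is concave in each coordinate, so it has a minimizer in $\{\pm1\}^n$. On that set, $-p_ip_j=2\cdot\mathbf 1[p_i\ne p_j]-1$. Since $H\ge0$, the minimization is a minimum $s$–$t$ cut problem [16]. The omitted penalty lies in $[0,\gamma(1-\epsilon)^2n]$. ∎

### G. Proof of Theorem 4

Drop the constant $-1/2$ from each user's cost. If a user's position affects no opinion, that user's least cost is
$$V(x)=\gamma s(x)-|x|/2.$$
We have $V\ge-\sigma$ everywhere, and $V(x)=\gamma(|x|-r)^2-\sigma$ for $|x|\ge\epsilon$. Put $z=\min\{r,1-\kappa\}$ and $a=-V(z)$. Since $0\le\gamma(z-\epsilon)\le1/4$, we have $z/4\le a\le\sigma$.

Use Lemma 4 with $\lambda=1/2$. Add to the sources $N$ followers with opinions $z(2t_j-1)$, divided equally among $\mathcal T$. Add also $\mu N$ checker pairs, divided equally among $\mathcal C$, where
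$$\mu=\frac{4a\tau^{-c_1}}{\gamma\kappa^2}.$$
A suitable polynomial $N$ makes all multiplicities integers, and makes the number and cost of the sources an arbitrarily small constant fraction of $N$.

The least cost of a checker pair is at least $-2a+\gamma\kappa^2\ell_S^2$, with equality when $\ell_S=0$. There are two cases.

- If $z=r$, both users cost at least $-a$, and one has an opinion of modulus $r+\kappa|\ell_S|$.
- If $z=1-\kappa$, the two moduli are $z\pm\kappa\ell_S\ge\epsilon$, and the sum of the costs is $-2a+2\gamma\kappa^2\ell_S^2$.

A follower has least cost $-a$ when $t_j$ is binary. It always costs at least $-z|t_j-\frac12|\ge-4a|t_j-\frac12|$.

In the Yes case, the non-source users therefore attain the cost $-2a\mu N-aN$. In the No case, the terms in $Q$ cancel by the choice of $\mu$, and these users cost at least $-2a\mu N-4a\tau N$. Hence every gap below
$$\frac{(1-4\tau)\,a}{1+32a\tau^{-c_1}/(\gamma(1-\epsilon)^2)} \tag{15}$$
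is NP-hard.

With $\tau=1/8$, expression (15) is at least an absolute constant times $\min\{a,\gamma(1-\epsilon)^2\}$. Moreover, $a\ge\frac14\min\{\sigma,\frac12\}$ and $\min\{\sigma,\gamma(1-\epsilon)^2\}\le1$. This proves the first bound.

If $\Lambda\ge4$, then $\gamma(1-\epsilon)\ge1/2$, so $z=r$ and $a=\sigma$. Expression (15) is then at least $\sigma(1-4\tau-32\tau^{-c_1}/\Lambda)$. For $\Lambda$ above an absolute constant, a rational $\tau$ of order $\Lambda^{-1/(c_1+1)}$ gives the second bound. For smaller $\Lambda$, that bound is non-positive once $C$ is large enough. ∎

## References

[1] S. Chandrasekaran, G. De Pasquale, G. Belgioioso, and F. Dörfler, "Network-aware recommender system via online feedback optimization," *IEEE Trans. Autom. Control*, vol. 71, no. 3, 2026. arXiv:2408.16899.

[2] W. S. Rossi, J. W. Polderman, and P. Frasca, "The closed loop between opinion formation and personalized recommendations," *IEEE Trans. Control Netw. Syst.*, vol. 9, no. 3, 2022.

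[3] B. Sprenger, G. De Pasquale, R. Soloperto, J. Lygeros, and F. Dörfler, "Control strategies for recommendation systems in social networks," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[4] S. Mariano and P. Frasca, "Optimal control synthesis of closed-loop recommendation systems over social networks," arXiv:2603.10275, 2026.

[5] S. Mariano and P. Frasca, "Structured positive-definite optimal control synthesis of closed-loop recommendation systems over social networks," arXiv:2609.08567, 2026.

[6] A. Matakos, E. Terzi, and P. Tsaparas, "Measuring and moderating opinion polarization in social networks," *Data Min. Knowl. Discov.*, vol. 31, 2017.

[7] "Minimizing polarization and disagreement in AI-mediated communication," arXiv:2612.08941, 2026.

[8] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[9] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

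[10] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[11] U. Feige and L. Lovász, "Two-prover one-round proof systems: Their power and their problems," in *Proc. STOC*, 1992.

[12] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, vol. 12, 2016.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[15] I. P. Androulakis, C. D. Maranas, and C. A. Floudas, "αBB: A global optimization method for general constrained nonconvex problems," *J. Global Optim.*, vol. 7, 1995.

[16] J.-C. Picard and H. D. Ratliff, "Minimum cuts and related problems," *Networks*, vol. 5, 1975.

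[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[19] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.
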